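\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Minimax estimation of heterogeneous treatment effect trajectories\\ via a multiscale survival learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of a treatment on survival varies with patient characteristics and with follow-up time, and recent learners estimate the conditional average treatment effect (CATE) jointly over a time grid. Their theory consists of upper bounds, which leave open how accurate joint estimation can be and what it gains over separate fits. We determine the minimax rate, up to constants, in terms of the sample size $n$, the number $J$ of equally spaced time points, the smoothness of the CATE, and the uniform errors $r_e,r_S,r_G$ of the propensity, survival and censoring estimates. For a CATE with smoothness $\beta_x$ in $d$ covariates, the squared error summed over the grid has minimax order
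$J\{n^{-2\beta_x/(2\beta_x+d)}+r_e^2r_S^2+\min(r_S,r_G)^2\}$.
This sharpens the bound of Sun, Kang and Li (2026) and shows that the dependence on $J$ cannot be sublinear. For non-integer smoothness we also obtain the minimax rates for the slope of the trajectory and for its higher differences. One multiscale survival learner attains all these rates. The benefit of joint estimation appears in the differences, where we prove a lower bound, growing with $J$, for every procedure that fits the time points separately. A neural network version of the learner improves the known bounds for temporal contrasts over compositional classes.
\end{abstract}

\section{Introduction}

The conditional average treatment effect (CATE) describes how the benefit of a treatment depends on baseline covariates. Metalearners estimate it by a second-stage regression that is insensitive to errors in the nuisance functions \citep{nie,kennedy23}. For a single uncensored outcome, the limits of estimation are by now well studied. Minimax rates under smoothness of the nuisance functions are given by \citet{kennedy24}, \citet{hou} and \citet{liu}. For scalar functionals, \citet{bala} and \citet{jin} treat the structure-agnostic setting, in which nothing is known about the nuisance functions except the accuracy of their estimates.

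With a survival outcome, the CATE is a function $\tau_0(x;t)$ of covariates and time. Forests, neural networks and censoring unbiased transformations have all been adapted to this setting \citep{cui,curth,sandqvist}, and \citet{pryce} obtain smooth curves by regressing increments of pseudo-outcomes. The closest work to ours is the deep survival learner of \citet{sun}, a multi-output network fitted on a grid $t_1,\dots,t_J$. Suppose that $\tau_0$ has smoothness $\beta_x$ in $d$ covariates and $\beta_t$ in time, and put $\phi_n=n^{-2\beta_x/(2\beta_x+d)}$. Their Theorem 6 bounds the squared error, summed over the grid, by
\begin{equation}\label{eq:old}
O_p\Big(J^{\frac1{2\beta_t+1}}\phi_n^{\frac{2\beta_t}{2\beta_t+1}}
+(J/\phi_n)^{\frac1{2\beta_t+1}}\rho_n+\delta_{n,J}^2+J(r_er_S+r_G)^2\Big).
\end{equation}
Here $\rho_n$ is an assumed empirical process rate, $\delta_{n,J}$ is an optimization error, and $r_e,r_S,r_G$ are the uniform errors of the propensity, survival and censoring estimates. \citet{ghosal} add a spline basis in time and remove the assumption on $\rho_n$. For $1<\beta_t\le2$, after optimizing the spline dimension and ignoring logarithms, their Theorem 5.5 gives
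\begin{equation}\label{eq:ghosal}
\phi_n+(r_e+r_S+r_G)^2
\qquad\text{and}\qquad
\{\phi_n+(r_e+r_S+r_G)^2\}^{1-1/\beta_t}
\end{equation}
for the average squared errors of the levels and of the slopes between adjacent time points. They also allow compositional classes, with the corresponding intrinsic rate in place of $\phi_n$.

Three questions remain. Neither result comes with a lower bound, so the best attainable rate is unknown. The censoring error enters both at first order, and it is not clear how much of it can be removed, because the remainder after augmentation in continuous time is a Stieltjes integral and not a product of uniform errors \citep{ying}. Finally, the advantage of joint over separate estimation has been argued only by comparing upper bounds.

We answer these questions with a multiscale survival learner (MSL). First, we find the minimax rate for the criterion in \eqref{eq:old} and for the differences of the trajectory of every order below $\beta_t$ (Theorem~\ref{thm:main}). The upper and lower bounds agree up to constants that do not depend on $n$, $J$ or the nuisance errors. Second, we bound from below the risk of all separate procedures, which shows that joint estimation gains nothing in rate for levels and can gain a power of $J$ for slopes (Theorem~\ref{thm:sep}). Third, we give an oracle inequality for a network version of MSL (Theorem~\ref{thm:net}). On the class of \citet{ghosal}, it improves the nuisance term of the slope bound in \eqref{eq:ghosal}, and under bounded densities it also improves the exponent of $n$. The upper bounds rest on one observation: both the noise and the bias of a suitable pseudo-outcome have controlled total variation in time, so at a fine time scale they can be large at only a few locations.

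Section~\ref{sec:methods} defines the learner and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials.

\section{Methods}\label{sec:methods}

\subsection{Data, Estimand and Augmented Pseudo-outcome}

We observe $n$ independent copies of $(U,\Delta,X,W)$. Here $X\in[0,1]^d$ is a covariate vector, $W\in\{0,1\}$ is the treatment, $U=T\wedge\mathcal C$ is the smaller of a positive event time and a positive censoring time, and $\Delta=\I(T\le\mathcal C)$. Follow-up starts at time $0$ and the window of interest is $[0,1]$. With potential event times $T^0,T^1$, the estimand is
\[
\tau_0(x;t)=P(T^1>t\mid X=x)-P(T^0>t\mid X=x).
\]
Write $S_0^w(x;\cdot)$ and $G_0^w(x;\cdot)$ for the survival functions of $T$ and $\mathcal C$ given $X=x$, $W=w$, and let $e_0^w(x)=P(W=w\mid X=x)$. Their estimates $\hat\eta=(\hat S^w,\hat G^w,\hat e^w)_{w=0,1}$ come from an independent sample and are treated as fixed.

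Let $Y(t)=\I(U>t)$. Suppressing the argument $X$, we use the pseudo-outcome $\hat\varphi=\hat\pi^1-\hat\pi^0$, where
\begin{equation}\label{eq:pseudo}
\begin{aligned}
\hat\pi^w(t)&=\hat S^w(t)+\frac{\I(W=w)}{\hat e^w}\{Z^w(t)-\hat S^w(t)\},\\
Z^w(t)&=\frac{Y(t)}{\hat G^w(t)}+\hat S^w(t)\left\{\frac{(1-\Delta)\I(U\le t)}{\hat S^w(U)\hat G^w(U-)}
-\int_{(0,t]}\frac{Y(u)}{\hat S^w(u)}\,d\Big(\frac1{\hat G^w}\Big)(u)\right\}.
\end{aligned}
\end{equation}
The first term of $Z^w$ is the one used by \citet{sun}. The second is the classical censoring augmentation \citep{rr,rubin}, written so that jumps and ties are allowed.

\subsection{Multiscale Representation of the Trajectory}\label{sec:multi}

The grid is $t_j=(j-1)\ell$, $1\le j\le J$, with spacing $\ell=1/(J-1)$. Given smoothness orders $\beta_x,\beta_t>0$, put $q_x=\lceil\beta_x\rceil-1$ and $\alpha_x=\beta_x-q_x$, and define $q_t,\alpha_t$ in the same way. The temporal resolution levels are
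\[
\cK=\{1,2,4,\dots\}\cap[1,J],\qquad \bar K=\max\cK .
\]
For each $K\in\cK$ we define a linear map $A_K$ from grid functions to $\R^{d_K}$, with $d_K=O(K)$, and a linear map $\Psi_K$ in the opposite direction.

Take a sufficiently regular orthonormal wavelet basis of $L_2[0,1]$ \citep{cdv}. It consists of $K_0$ scaling functions, where $K_0\ge q_t+2$ is a power of two, and of wavelets $K^{1/2}\psi_{K,k}$, $1\le k\le K$, $K=K_0,2K_0,\dots$. If $J<K_0$, let $A_1$ and $\Psi_1$ be the identity. Otherwise, extend a grid function $f$ to a continuous function $If$ by using, on $[t_j,t_{j+1}]$, the Lagrange polynomial through $q_t+2$ consecutive grid points that include $t_j$ and $t_{j+1}$. Let $A_1f$ be the vector of scaling coefficients of $If$, and let
\[
(A_Kf)_k=K\int_0^1 (If)\,\psi_{K,k},\qquad K_0\le K<\bar K .
\]
At these levels, $\Psi_Ky$ is the combination of the scaling functions or of the $\psi_{K,k}$ with coefficients $y$, evaluated on the grid. The last level holds the residual: $A_{\bar K}f=f-\sum_{K<\bar K}\Psi_KA_Kf$, and $\Psi_{\bar K}$ is the identity. Levels not mentioned are empty. On the grid we then have
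\[
\tau_0(x;\cdot)=\sum_{K\in\cK}\Psi_K\theta_K(x),\qquad \theta_K(x)=A_K\tau_0(x;\cdot).
\]
Smoothness in time implies $\|\theta_K(x)\|_\infty\le L_K:=M_0K^{-\beta_t}$, where $M_0$ depends only on the H\"older radius and the basis (Lemma~\ref{lem:frame}).

\subsection{Estimation}

We estimate $\theta_K$ by regressing $A_K\hat\varphi_i$ on $X_i$ with a partitioning smoother \citep[see][]{gyorfi}. Given $N\ge1$, divide $[0,1]^d$ into cubes of side $h=1/\lceil N^{1/d}\rceil$. On a cube $Q$, let $z$ be a basis of the polynomials of degree at most $q_x$ that is orthonormal under the uniform law on $Q$, with $z_1=1$. Put
$\Gamma_Q=(nh^d)^{-1}\sum_{X_i\in Q}z(X_i)z(X_i)^\top$.
If the eigenvalues of $\Gamma_Q$ lie in $[c/2,2/c]$, with $c$ as in Assumption~\ref{as:pos}, the smoother returns the least squares polynomial on $Q$. Otherwise it returns zero there. At level $K$ we take $N$ equal to
\begin{equation}\label{eq:NK}
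N_K=\min\Big\{(nK^{1-2q_t})^{d/(2\beta_x+d)},\ (nK^{1-2\beta_t})^{d/(2q_x+d)}\Big\}.
\end{equation}
Letting the resolution in one variable depend on that in another is the idea behind hyperbolic wavelet estimators \citep[see][]{akakpo}.

\begin{algorithm}[h]
\caption{Multiscale Survival Learner (MSL)}\label{alg}
\begin{algorithmic}[1]
\State Evaluate the pseudo-outcomes \eqref{eq:pseudo} on the grid.
\For{$K\in\cK$}
\State If $N_K<1$, set $\hat\theta_K=0$.
\State Otherwise, smooth $A_K\hat\varphi_i$ against $X_i$ with $N=N_K$, and truncate each coordinate to $[-L_K,L_K]$ to obtain $\hat\theta_K$.
\EndFor
\State Return $\hat\tau(x;\cdot)=\sum_{K\in\cK}\Psi_K\hat\theta_K(x)$.
\end{algorithmic}
\end{algorithm}

The network version of Algorithm~\ref{alg} uses a cutoff $K^*\ge1$ and classes $\cF_K$ of multi-output ReLU networks with values in $[-L_K,L_K]^{d_K}$. For $K\le K^*$, it lets $\hat\theta_K$ minimize $n^{-1}\sum_i\|A_K\hat\varphi_i-f(X_i)\|_2^2$ over $f\in\cF_K$, up to a tolerance $\delta_K^2$. The remaining levels are set to zero. The resulting $\hat\tau$ is a ReLU network with $J$ outputs whose hidden layers are shared across time.

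\section{Theoretical Properties}\label{sec:theory}

{\em Notation:} For $f:[0,1]\to\R$, let $\|f\|_V$ be $\|f\|_\infty$ plus the total variation of $f$, and let $\|f\|_{\Lip}$ be $\|f\|_\infty$ plus its Lipschitz constant. Put $\nabla f(t_j)=\{f(t_{j+1})-f(t_j)\}/\ell$. For an integer $0\le m<\beta_t$, define
\[
|f|_m^2=\frac1{J-m}\sum_{j=1}^{J-m}\{\nabla^mf(t_j)\}^2,\qquad
R_m(\hat\tau)=\E\int|\hat\tau(x;\cdot)-\tau_0(x;\cdot)|_m^2\,dP_X(x).
\]
Thus $JR_0$ is the expected value of the criterion in \eqref{eq:old}, and $R_1$ is the temporal contrast risk of \citet{ghosal}. Throughout, $n\ge2$ and $J\ge\max(2,m+1)$. The constant $C$, and the constants implied by $\lesssim$ and $\asymp$, depend only on $d$, $c$ and the parameters of the smoothness class. They never depend on $n$, $J$, $r_e$, $r_S$ or $r_G$.

\begin{definition}[H\"older class in $(x,t)$, following \citealp{sun}]
The class $\mathcal H^{\beta_x,\beta_t}(M)$ consists of the functions on $[0,1]^d\times[0,1]$ whose derivatives $D_x^\nu\partial_t^kf$, $\|\nu\|_1\le q_x$, $k\le q_t$, are continuous and bounded by $M$. Those with $\|\nu\|_1=q_x$ must be $\alpha_x$-H\"older in $x$, and those with $k=q_t$ must be $\alpha_t$-H\"older in $t$, with constant $M$.
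\end{definition}

Fix $M>0$ and $c\in(0,1/4]$. The following conditions are imposed for $w=0,1$ and all $(x,t)$.

\begin{assumption}[Identification]\label{as:id}
$T=T^W$; the pair $(T^0,T^1)$ is independent of $W$ given $X$; and $\mathcal C$ is independent of $T$ given $(X,W)$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
$X$ has a density with values in $[c,1/c]$, and $e_0^w,\hat e^w,G_0^w,\hat G^w\ge c$.
\end{assumption}

\begin{assumption}[Nuisance accuracy]\label{as:acc}
As functions of $t$, $\hat S^w$ and $\hat G^w$ are positive, nonincreasing, right-continuous and equal to $1$ at $0$, and $\hat S^w\ge cS_0^w$. For some $r_e,r_G\in[0,1]$ and $r_S\in(0,1]$,
\[
|\hat e^w-e_0^w|\le r_e,\qquad|\hat S^w-S_0^w|\le r_S,\qquad|\hat G^w-G_0^w|\le r_G .
\]
\end{assumption}

\begin{assumption}[Smooth CATE]\label{as:smooth}
$\tau_0\in\mathcal H^{\beta_x,\beta_t}(M)$.
\end{assumption}

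\begin{assumption}[Bounded densities; imposed only where stated]\label{as:lip}
$S_0^w,G_0^w,\hat S^w,\hat G^w$ are Lipschitz in $t$ with constant $1/c$, and $\hat S^w\ge c$.
\end{assumption}

Assumptions~\ref{as:id}--\ref{as:smooth} describe the model of \citet{sun}, with two specifications: the estimates are survival curves, and their accuracy is uniform in time, as in \citet{ghosal}. The condition $\hat S^w\ge cS_0^w$ is automatic if $\hat S^w\ge c$. It can always be enforced by passing to $\hat S^w\vee r_S$, which preserves the error bound and gives $S_0^w\le2(\hat S^w\vee r_S)$.

Let $\cP$ be the set of pairs $(P,\hat\eta)$ satisfying Assumptions~\ref{as:id}--\ref{as:smooth}, and let $\cP_{\Lip}$ be the subset satisfying Assumption~\ref{as:lip}. An estimator is any function of the data and $\hat\eta$. This is a structure-agnostic formulation in the sense of \citet{bala}, with the worst case taken over $\hat\eta$ as well as $P$. The nuisance errors enter through
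\begin{equation}\label{eq:pairs}
r=r_e\vee r_G,\qquad\mu=r_S\wedge r_G,\qquad
(\epsilon^{(1)},v^{(1)})=(rr_S,r),\qquad(\epsilon^{(2)},v^{(2)})=(\mu,\mu).
\end{equation}

\begin{theorem}[Bias decomposition in supremum and variation norms]\label{thm:bias}
Under Assumptions~\ref{as:id}--\ref{as:acc}, $\|\hat\varphi\|_V\le C$ and
\[
\E\{\hat\varphi(t)\mid X=x\}=\tau_0(x;t)+b^{(1)}(x;t)+b^{(2)}(x;t),
\]
where $\|b^{(k)}(x;\cdot)\|_\infty\lesssim\epsilon^{(k)}$ and $\|b^{(k)}(x;\cdot)\|_V\lesssim v^{(k)}$ for $k=1,2$. Under Assumption~\ref{as:lip}, also $\|b^{(k)}(x;\cdot)\|_{\Lip}\lesssim v^{(k)}$.
\end{theorem}

The integral formula for the bias is known \citep{westling,sandqvist}. Theorem~\ref{thm:bias} extracts from it a bound on the variation of each component, and the next lemma converts such bounds into bounds on coefficients.

\begin{lemma}[Stability of the multiscale representation]\label{lem:frame}
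For vectors $y_K\in\R^{d_K}$ and functions $f$ on $[0,1]$:
\begin{enumerate}
\item[(i)] $|\sum_K\Psi_Ky_K|_m^2\lesssim\sum_KK^{2m-1}\|y_K\|_2^2$;
\item[(ii)] $\|A_Kf\|_\infty\lesssim\|f\|_\infty\wedge(\|f\|_{\Lip}/K)$ and $\|A_Kf\|_1\lesssim\|f\|_V$;
\item[(iii)] $\sum_KK^{-1}\|A_Kf\|_2^2\lesssim\|f\|_\infty^2$ and $\sum_KK\|A_Kf\|_2^2\lesssim\|f\|_{\Lip}^2$;
\item[(iv)] $\|A_Kf\|_\infty\lesssim K^{-q_t}\max_{k\le q_t}\|f^{(k)}\|_\infty$, and $\|A_Kf\|_\infty\lesssim K^{-\beta_t}$ uniformly over a $\beta_t$-H\"older ball.
\end{enumerate}
\end{lemma}

To state the main result, define the sampling term
\begin{equation}\label{eq:Phi}
\Phi_m=\frac1n\sum_{K\in\cK:\,N_K\ge1}K^{2m-1}N_K
\end{equation}
and, writing $\epsilon_K=\epsilon\wedge K^{-\beta_t}$, the nuisance terms
\begin{equation}\label{eq:Omega}
\Omega_m=\max_{(\epsilon,v)}\max_{K\in\cK}K^{2m}\epsilon_K\Big(\epsilon_K\wedge\frac vK\Big),\qquad
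\Omega_m^{\Lip}=\max_{(\epsilon,v)}\max_{K\in\cK}K^{2m}\Big(\epsilon_K\wedge\frac vK\Big)^2 .
\end{equation}
The outer maxima run over the two pairs in \eqref{eq:pairs}.

\begin{theorem}[Minimax rate for joint estimation over time]\label{thm:main}
Let $0\le m<\beta_t$. If $m\ge1$, suppose that $\beta_x$ and $\beta_t$ are not integers.
\begin{enumerate}
\item[(a)] The estimator $\hat\tau$ of Algorithm~\ref{alg} satisfies
\[
\sup_{\cP}R_m(\hat\tau)\lesssim\Phi_m+\Omega_m,\qquad
\sup_{\cP_{\Lip}}R_m(\hat\tau)\lesssim\Phi_m+\Omega_m^{\Lip}.
\]
\item[(b)] If $r_S^2\ge\phi_n$, every estimator $\tilde\tau$ satisfies
\[
\sup_{\cP}R_m(\tilde\tau)\gtrsim\Phi_m+\Omega_m,\qquad
\sup_{\cP_{\Lip}}R_m(\tilde\tau)\gtrsim\Phi_m+\Omega_m^{\Lip}.
\]
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg} uses neither $m$ nor the nuisance errors, so it is optimal for all these risks and in both models at once. Some condition on $r_S$ is needed in part (b), since $\hat S^1-\hat S^0$ already has $R_0\le4r_S^2$. We now make the rates explicit.

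\begin{corollary}[Levels]\label{cor:level}
If $r_S^2\ge\phi_n$, then for every $J\ge2$, over either $\cP$ or $\cP_{\Lip}$,
\[
\inf_{\tilde\tau}\sup\,\E\sum_{j=1}^J\|\tilde\tau(\cdot;t_j)-\tau_0(\cdot;t_j)\|^2_{L_2(P_X)}
\asymp J\Big\{n^{-2\beta_x/(2\beta_x+d)}+r_e^2r_S^2+(r_S\wedge r_G)^2\Big\}.
\]
The upper bound holds for all $r_S$, and also for grids that are not equally spaced.
\end{corollary}

\begin{remark}
Compared with \eqref{eq:old}, the term in $\rho_n$ disappears, the exponent of $n$ no longer loses the factor $2\beta_t/(2\beta_t+1)$, and $r_G$ becomes $r_S\wedge r_G$. In particular, a consistent survival estimate compensates for an inconsistent censoring estimate. The minimum cannot be replaced by the product $r_Sr_G$.

The corollary also rules out a risk bound that is sublinear in $J$ uniformly over the class. The factor $J^{1/(2\beta_t+1)}$ in \eqref{eq:old} comes from a condition introduced in the proof, namely that the unnormalized Gram matrix of $K_n$ temporal basis functions has bounded eigenvalues. That basis contains the indicators of a partition of $[0,1]$, so the largest eigenvalue is at least $J/K_n$. The condition therefore forces $J\lesssim K_n$, and in this range the leading term $K_n\phi_n$ of \eqref{eq:old} is at least of order $J\phi_n$.
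\end{remark}

\begin{corollary}[Differences on a fine grid]\label{cor:slope}
Let $1\le m<\beta_t$ and $J\ge n$. Then $\Phi_m\asymp n^{-2\varkappa}$, where
\[
\varkappa=\begin{cases}
\dfrac{\beta_x}{2\beta_x+d},&(2m-1)\beta_x<(q_t-m)d,\\[2.2ex]
\dfrac{\beta_t-m}{2\beta_t-1},&(2m-1)q_x>(\beta_t-m)d,\\[2.2ex]
\dfrac{\alpha_x(q_t-m)+\alpha_t\beta_x}{\alpha_x(2q_t-1)+\alpha_t(2\beta_x+d)},&\text{otherwise},
\end{cases}
\]
with an extra factor $\log n$ if one of the two conditions holds with equality. Moreover, with $u=(rr_S)^{1-1/\beta_t}$,
\[
\Omega_1\asymp u(u\wedge r)+\mu^{2-1/\beta_t},\qquad\Omega_1^{\Lip}\asymp(u\wedge r)^2+\mu^2,
\]
provided $J\ge\epsilon^{-1/\beta_t}$ for each nonzero $\epsilon$ in \eqref{eq:pairs}. All these expressions are upper bounds for every $J$.
\end{corollary}

For example, if $r_e=r_S=r_G=r$, the nuisance contribution to the slope risk is $r^{2-2/\beta_t}$ in \eqref{eq:ghosal}. Its minimax order is $r^{2-1/\beta_t}$ in general and $r^2$ under bounded densities. In the latter case, nuisance estimation costs no more for the slope than for the level. When $\beta_x<1<\beta_t<2$ and $m=1$, we have $1/\varkappa=2+1/(\beta_t-1)+d/\beta_x$, the familiar exponent for an anisotropic conditional density \citep[compare][]{efromovich}.

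We turn to the comparison with separate estimation. Call $\tilde\tau$ \emph{separate} if, for each $j$, $\tilde\tau(\cdot;t_j)$ depends on the sample only through $\{X_i,W_i,Y_i(t_j),\hat\varphi_i(t_j)\}_{i\le n}$. The fits may use $\hat\eta$, and they may share prespecified tuning parameters and auxiliary randomness.

\begin{theorem}[Cost of separate estimation]\label{thm:sep}
Let $1\le m<\beta_t$ and $r_S^2\ge\phi_n$. Every separate estimator satisfies
\[
\sup_{\cP_{\Lip}}R_m(\tilde\tau)\gtrsim r_S^2\wedge\big(J^{2m-1}/n\big)^{2\beta_x/(2\beta_x+d)} .
\]
If $r_e=r_G=0$ and $r_S=1$, this order is attained over $\cP$ by a separate estimator.
\end{theorem}

\begin{remark}
Consider a trial with known treatment and censoring laws and no survival model, so that $r_e=r_G=0$ and $r_S=1$. No separate procedure estimates the slope uniformly consistently once $J\gtrsim n$, whereas MSL converges at a polynomial rate on every grid. If $\beta_x<(q_t-1)d$, the slope risk of MSL is of order $\phi_n$ for all $J$. The best separate procedure is then worse by a factor of order $(J\wedge n)^{2\beta_x/(2\beta_x+d)}$.
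\end{remark}

Finally, we analyze the network version. Let $H_K$ be one plus the logarithm of the covering number of $\cF_K$ in supremum norm at radius $1/(nK)$.

\begin{theorem}[Oracle inequality for the network learner]\label{thm:net}
Suppose that Assumptions~\ref{as:id}--\ref{as:acc} hold, that $\beta_t>1$, and that the functions $\tau_0(x;\cdot)$ lie in a fixed $\beta_t$-H\"older ball. With $V_K=1$ and sums over $K\in\cK$, the network version satisfies
\begin{align*}
R_m(\hat\tau)\lesssim{}&\sum_{K\le K^*}K^{2m-1}\Big\{\inf_{f\in\cF_K}\int\|f-\theta_K\|_2^2\,dP_X+\frac{V_KH_K}n+\delta_K^2\Big\}\\
&+\sum_{K>K^*}K^{2m-2\beta_t}+\Omega_m\log(2K^*).
\end{align*}
Under Assumption~\ref{as:lip}, the bound holds with $V_K=1/K$ and with $\Omega_m^{\Lip}$ in place of $\Omega_m$.
\end{theorem}

Recall that a compositional class \citep{sh} consists of functions $g_I\circ\dots\circ g_0$ in which each coordinate of $g_i$ is $\gamma_i$-H\"older and depends on at most $d_i^*$ variables. Its index is $s=\min_i\gamma_i\prod_{l>i}(\gamma_l\wedge1)/d_i^*$, and its intrinsic rate is $n^{-2s/(2s+1)}$.

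\begin{corollary}[Rates for ReLU networks]\label{cor:net}
Under the conditions of Theorem~\ref{thm:net}, with $\delta_K^2\le1/(nK)$, the classes $\cF_K$ and the cutoff can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] Over $\cP_{\Lip}$, $R_m(\hat\tau)\lesssim(\Phi_m+\Omega_m^{\Lip})\log^3n$ for all $m<\beta_t$.
\item[(b)] If the functions $\tau_0(\cdot;t)$ lie in a fixed compositional class of index $s$, then
\[
R_1(\hat\tau)\lesssim\Big(n^{-\frac{2\beta_t-2}{2\beta_t+\beta_t/s}}+\Omega_1\Big)\log^4n .
\]
If Assumption~\ref{as:lip} also holds, then
\[
R_1(\hat\tau)\lesssim\Big(n^{-\frac{2\beta_t-2}{2\beta_t+\beta_t/s-1}}+\Omega_1^{\Lip}\Big)\log^4n .
\]
The last exponent cannot be improved when the class is a $\beta_x$-H\"older ball, so that $s=\beta_x/d$, and $J\ge n$ and $r_S^2\ge\phi_n$.
\end{enumerate}
\end{corollary}

Part (b) covers the function class of \citet{ghosal}, because composition with their link function $\tanh$ does not change $s$ or $\beta_t$. The first bound has the same exponent of $n$ as \eqref{eq:ghosal} and a smaller nuisance term. The second improves both.

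\begin{remark}
The upper bounds extend to cross-fitting with a fixed number of equal folds. Apply the learner on each fold with nuisance estimates from the others, average the results, and use convexity of the loss. Multiplying the three nuisance errors by a constant changes \eqref{eq:Omega} by at most a constant factor. Hence, if these errors are controlled only in probability, the same rates bound the loss in probability.
\end{remark}

\section{Discussion}\label{sec:disc}

The results identify what sharing information across time can achieve. It does not change the rate for the level of the CATE, since the hardest instances vary slowly in time and all time points are observed on the same subjects. It does change the rate for differences of the trajectory, which describe the onset and attenuation of benefit. For these, variation bounds reduce both the sampling error and the effect of nuisance estimation.

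The lower bounds treat the nuisance estimates as black boxes. If the nuisance functions are known to be smooth in the covariates, higher-order methods such as that of \citet{kennedy24} may do better. Our learner is tuned with the smoothness parameters, and the results for differences assume an equally spaced grid. Adaptation and irregular grids are left open. The study is theoretical, and we have not examined finite-sample performance.

\clearpage
\section*{Supplementary Materials}
\noindent{\bf Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Fix $x$ and $w$, and write $S,G,e$ for the true functions. A subscript $-$ denotes a left limit. For a finite signed measure $\nu$ on $(0,1]$, put
\[
(\cQ\nu)(t)=\int_{(0,t]}\frac{\hat S(t)}{\hat S(u)}\,\nu(du).
\]
For fixed $u$, the function $t\mapsto\I(u\le t)\hat S(t)/\hat S(u)$ jumps from $0$ to $1$ and then decreases. Hence $\|\cQ\nu\|_V\le3|\nu|((0,1])$. The augmentation term in \eqref{eq:pseudo} equals $\cQ\nu$ for a measure with $|\nu|((0,1])\le2/c$. The remaining terms are products of bounded monotone functions. This gives $\|\hat\varphi\|_V\le C$.

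Let $D=S-\hat S$ and $\rho=G/\hat G-1$. Both vanish at $0$ and have bounded $\|\cdot\|_V$ norm, and $\|D\|_\infty\le r_S$, $\|\rho\|_\infty\le r_G/c$. Given $X=x$ and $W=w$, we have $\E Y(u)=S(u)G(u)$ and $P(U\in du,\Delta=0)=-S(u)\,dG(u)$. Since $d\rho=dG/\hat G_-+G\,d(1/\hat G)$,
\[
\Xi(t):=\E\{Z^w(t)\mid X=x,W=w\}-S(t)=S(t)\rho(t)-\hat S(t)\int_{(0,t]}\frac S{\hat S}\,d\rho .
\]
Substituting $S=\hat S+D$ gives the first expression below, and integration by parts gives the second:
\[
\Xi=D\rho-\cQ(D\,d\rho)=\cQ\Big(\rho_-\big\{dS-(S/\hat S)_-\,d\hat S\big\}\Big).
\]
Because $S/\hat S\le1/c$, we obtain
\begin{equation}\label{eq:three}
\|\Xi\|_V\lesssim r_G,\qquad\|\cQ(D\,d\rho)\|_V\lesssim r_S,\qquad\|D\rho\|_V\lesssim r_S+r_G .
\end{equation}
Also $\|D\rho\|_\infty\lesssim r_Sr_G$. Now
\[
\E(\hat\pi^w\mid X=x)-S=(e/\hat e-1)D+(e/\hat e)\,\Xi .
\]
The first term has supremum norm $O(r_er_S)$ and variation $O(r_e)$, and we assign it to $b^{(1)}$. If $r_G\le r_S$, assign the second term to $b^{(2)}$. Otherwise assign $(e/\hat e)D\rho$ to $b^{(1)}$ and $-(e/\hat e)\cQ(D\,d\rho)$ to $b^{(2)}$. Taking the difference of the two arms proves the claim, since $\tau_0=S_0^1-S_0^0$ by Assumption~\ref{as:id}.

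Under Assumption~\ref{as:lip}, $D$ and $\rho$ have bounded Lipschitz norms, and $\|\cQ\nu\|_{\Lip}\lesssim\|d\nu/dt\|_\infty$. Thus \eqref{eq:three} and the argument after it hold with $\|\cdot\|_{\Lip}$ in place of $\|\cdot\|_V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
For $J<K_0$ the statements are immediate, so let $J\ge K_0$. We use the following standard properties of a sufficiently regular basis \citep{cdv,cohen}.
\begin{itemize}
\item[(W1)] The $\psi_{K,k}$ are uniformly bounded, vanish at distance greater than $C/K$ from $k/K$, and are orthogonal to polynomials of degree at most $q_t$. The orthogonal projection $\Pi_K$ onto the span of the scaling functions and the wavelets of level below $K$ has a kernel bounded by $CK\,\I(|t-t'|\le C/K)$.
\item[(W2)] If $g$ has scaling coefficients $y_1$ and coefficients $y_K$ on the $\psi_{K,k}$, then its Sobolev norms satisfy $\|g\|_{H^k}^2\asymp\sum_KK^{2k-1}\|y_K\|_2^2$ for $k=0,\dots,q_t+1$.
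\end{itemize}
The operator $I$ is local at scale $\ell$ and reproduces polynomials of degree $q_t+1$. It is bounded in the supremum and Lipschitz norms. Moreover $A_{\bar K}f=f-\Pi_{\bar K}If$ on the grid, and $\bar K\le J<2\bar K$. By (W1), there are intervals $I_{K,k}$ of length $O(1/K)$, with bounded overlap at each level, such that for $K>1$
\begin{equation}\label{eq:local}
|(A_Kf)_k|\le C\inf_{\deg p\le q_t}\ \sup_{I_{K,k}}|f-p| .
\end{equation}
Level $1$ has boundedly many coordinates, each $O(\|f\|_\infty)$. Taking $p$ constant in \eqref{eq:local} gives (ii), and taking Taylor polynomials gives (iv). For (iii), apply (W2) to $If$ with $k=0,1$ at the levels below $\bar K$, and apply (ii) at level $\bar K$.

For (i), the last level contributes $|y_{\bar K}|_m^2\lesssim J^{2m-1}\|y_{\bar K}\|_2^2$. The other levels sum to the restriction of a wavelet expansion $g$. If $m\ge1$, then $|\nabla^mg(t_j)|^2\lesssim\ell^{-1}\int_{t_j}^{t_{j+m}}|g^{(m)}|^2$, so $|g|_m^2\lesssim\|g\|_{H^m}^2$. If $m=0$, then $g(t_j)^2\le2\ell^{-1}\int g^2+2\ell\int|g'|^2$, with both integrals over an adjacent grid cell, so $|g|_0^2\lesssim\|g\|_{H^0}^2+J^{-2}\|g\|_{H^1}^2$. In both cases (W2) and $K\le J$ complete the proof.
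\end{proof}

\begin{lemma}[The covariate smoother]\label{lem:smooth}
The smoother with parameter $N$ has the form $\sum_iw_i(x)Z_i$, with weights that depend only on the covariates and satisfy
\[
\sum_i|w_i(x)|\le C,\qquad\int|w_i|\,dP_X\le C/n .
\]
Suppose that the $(X_i,Z_i)$ are i.i.d., that $Z_i=\theta(X_i)+\xi_i$ with $\E(\xi_i\mid X_i)=0$, and that $\|\theta(x)\|_2,\|\xi_i\|_2\le B$. Suppose also that on each cube $\theta$ is uniformly within Euclidean distance $\eta$ of a vector of polynomials of degree at most $q_x$. Then for every $x$,
\[
\E\Big\|\sum_iw_i(x)Z_i-\theta(x)\Big\|_2^2\lesssim\eta^2+B^2N/n .
\]
\end{lemma}

\begin{proof}
Let $x\in Q$. If $\Gamma_Q$ fails the eigenvalue test, the weights are zero. Otherwise
$w_i(x)=(nh^d)^{-1}z(x)^\top\Gamma_Q^{-1}z(X_i)\I(X_i\in Q)$,
so that $|w_i(x)|\lesssim(nh^d)^{-1}\I(X_i\in Q)$. In that case $Q$ contains $nh^d(\Gamma_Q)_{11}\lesssim nh^d$ observations. This proves the bounds on the weights, and also $\sum_iw_i(x)^2\lesssim N/n$. The noise therefore contributes $O(B^2N/n)$. When the test is passed, polynomials are reproduced and the approximation error is $O(\eta)$. The matrix $\E\Gamma_Q$ has eigenvalues in $[c,1/c]$, and the entries of $\Gamma_Q$ have variance $O(N/n)$. By Chebyshev's inequality the test fails with probability $O(N/n)$, and on that event the error is at most $B$.
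\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:frame}(i),
\begin{equation}\label{eq:start}
R_m(\hat\tau)\lesssim\sum_{K\in\cK}K^{2m-1}\,\E\int\|\hat\theta_K-\theta_K\|_2^2\,dP_X .
\end{equation}

\emph{Step 1: levels set to zero.} We have $N_K<1$ exactly when $K^{1-2\beta_t}<1/n$. If such levels exist, let $K'\ge2$ be the first. Since $m<\beta_t$, together they contribute at most
\begin{equation}\label{eq:tail}
C\sum_{K\ge K'}K^{2m-2\beta_t}\lesssim (K')^{2m-1}/n\lesssim(K'/2)^{2m-1}N_{K'/2}/n\le\Phi_m .
\end{equation}

\emph{Step 2: sampling error.} Let $N_K\ge1$ and put $a_K=\{N_K/(nK)\}^{1/2}$. Definition \eqref{eq:NK} is equivalent to
\begin{equation}\label{eq:aK}
a_K=\min\big\{N_K^{-\beta_x/d}K^{-q_t},\ N_K^{-q_x/d}K^{-\beta_t}\big\}.
\end{equation}
Apply Lemma~\ref{lem:frame}(iv) to $D_x^\nu\tau_0(x;\cdot)$ and to $D_x^\nu\tau_0(x;\cdot)-D_x^\nu\tau_0(x';\cdot)$. It shows that each coordinate of $\theta_K$ has derivatives up to order $q_x$ bounded by $CK^{-\beta_t}$, and has $\beta_x$-H\"older norm at most $CK^{-q_t}$. By Taylor's theorem and \eqref{eq:aK}, on each cube it is within $Ca_K$ of a polynomial of degree at most $q_x$.

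Let $\xi_i=A_K\hat\varphi_i-\E(A_K\hat\varphi_i\mid X_i)$. The function $\tau_0(x;\cdot)$ is a difference of survival functions, so it has bounded variation. Theorem~\ref{thm:bias} and Lemma~\ref{lem:frame}(ii) then show that $\theta_K(x)$ and $\xi_i$ have bounded $\ell_1$ norms, and hence bounded Euclidean norms, uniformly in $K$. The estimate before truncation equals
\[
\theta_K+\mathcal E_K+B_K^{(1)}+B_K^{(2)},\qquad B_K^{(k)}(x)=\sum_iw_i(x)A_Kb^{(k)}(X_i;\cdot),
\]
where Lemma~\ref{lem:smooth} gives $\E\|\mathcal E_K(x)\|_2^2\lesssim Ka_K^2+N_K/n\lesssim N_K/n$. Since $\|\theta_K\|_\infty\le L_K$, truncation gives, coordinate by coordinate,
\[
|\hat\theta_K-\theta_K|\le|\mathcal E_K|+(|B_K^{(1)}|\wedge2L_K)+(|B_K^{(2)}|\wedge2L_K).
\]
The terms $\mathcal E_K$ contribute $O(\Phi_m)$ to \eqref{eq:start}.

\emph{Step 3: nuisance error.} Fix one bias component $b$, with its pair $(\epsilon,v)$ and smoothed coefficients $B_K$. It remains to bound
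\[
\Sigma=\sum_{K:\,N_K\ge1}K^{2m-1}\,\E\int\big\||B_K|\wedge2L_K\big\|_2^2\,dP_X .
\]
By the Cauchy--Schwarz inequality and the bounds on the weights,
\begin{equation}\label{eq:L2}
\E\int\|B_K\|_2^2\,dP_X\lesssim\E\|A_Kb(X;\cdot)\|_2^2 .
\end{equation}
For $m=0$, \eqref{eq:L2} and Lemma~\ref{lem:frame}(iii) give $\Sigma\lesssim\epsilon^2$. As $\epsilon\le v\le1$, this is the term $K=1$ of both maxima in \eqref{eq:Omega}.

Let $m\ge1$. Lemma~\ref{lem:frame}(ii) gives $\|B_K\|_\infty\lesssim\epsilon$ and $\|B_K\|_1\lesssim v$. The truncated vector thus has $\ell_\infty$ norm $O(\epsilon_K)$ and $\ell_1$ norm $O(K\epsilon_K\wedge v)$. The $K$th term of $\Sigma$ is therefore at most a constant times
\[
K^{2m}\epsilon_K(\epsilon_K\wedge v/K)=\min\big\{\epsilon^2K^{2m},\ K^{2m-2\beta_t},\ v\epsilon K^{2m-1},\ vK^{2m-1-\beta_t}\big\}.
\]
None of the four exponents is zero. Group the levels according to which expression attains the minimum. Each group is part of a geometric sequence, so its sum is at most a constant times its largest term. Hence $\Sigma\lesssim\Omega_m$.

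Under Assumption~\ref{as:lip}, $\|B_K\|_\infty\lesssim\epsilon\wedge v/K$. The $K$th term is then at most a constant times
\[
K^{2m}(\epsilon_K\wedge v/K)^2=\min\big\{\epsilon^2K^{2m},\ K^{2m-2\beta_t},\ v^2K^{2m-2}\big\}.
\]
The same grouping gives $\Sigma\lesssim\Omega_m^{\Lip}$, unless $m=1$ and the third expression attains the minimum at some level. In that case $\Omega_1^{\Lip}\ge v^2$, while \eqref{eq:L2} and the second bound of Lemma~\ref{lem:frame}(iii) give $\Sigma\lesssim v^2$.
\end{proof}

In all the lower bounds, $X$ is uniform. We specify survival functions on $[0,1]$ and place the remaining mass at time $2$. The potential event times are drawn independently of each other and of $(W,\mathcal C)$ given $X$, so Assumption~\ref{as:id} holds.

The next lemma shows that any trajectory obeying the bounds of Theorem~\ref{thm:bias} can be produced by nuisance errors alone. It uses independent labels on many small cells, as in \citet{ritov}, \citet{robins09} and \citet{bala}. Case C adapts the rapidly rotating path, which is the standard example of the discontinuity of Stieltjes integrals under uniform convergence \citep[see][]{friz}.

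\begin{lemma}[Trajectories indistinguishable from no effect]\label{lem:hide}
There is a constant $\kappa>0$ with the following property. Let $(\epsilon,v)$ be a pair in \eqref{eq:pairs} with $v>0$. Let $f\in C^1[0,1]$ vanish on $[0,1/2]$, belong to $\mathcal H^{\beta_x,\beta_t}(M)$ as a function of $(x,t)$, and satisfy $\|f\|_\infty\le\kappa^2\epsilon$ and $\int|f'|\le\kappa^2v$. Then every estimator has $\sup_{\cP}R_m\ge|f|_m^2/8$. If $\|f'\|_\infty\le\kappa^2v$, the same holds over $\cP_{\Lip}$.
\end{lemma}

\begin{proof}
Define
\[
\lambda(t)=\frac14\Big\{1+\frac{|f'(t)|}{\kappa^2v}\Big\},\qquad
F(t)=\exp\Big(-\int_0^t\lambda\Big),\qquad g=f/F,\qquad\iota(t)=2t\wedge1 .
\]
Then $F\ge e^{-1/2}$, $|g|\le2\kappa^2\epsilon$ and $|g'|\le C\kappa^2v\lambda$. Take $\hat S^w=\hat G^w=F$ and $\hat e^w=1/2$. For a random label $\zeta$, consider the conditional law
\[
S^0=S^1=F(1+\sigma_\zeta),\qquad G^0=F,\qquad G^1=F(1+\gamma_\zeta),\qquad e^1=(1+p_\zeta)/2,
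\]
with perturbations chosen as follows.

\emph{Case A: $(\epsilon,v)=(r_er_S,r_e)$.} The label is a fair sign, $p_\zeta=\zeta\kappa r_e$, $\gamma_\zeta=0$, and $\sigma_\zeta=\zeta g/(2\kappa r_e)$.

\emph{Case B: $(\epsilon,v)=(r_Gr_S,r_G)$.} The label is a fair sign, $p_\zeta=0$, $\gamma_\zeta=\zeta\kappa r_G\iota$, and $\sigma_\zeta=\zeta g/(\kappa r_G)$.

\emph{Case C: $(\epsilon,v)=(\mu,\mu)$.} The label is uniform on $\{0,\pi/2,\pi,3\pi/2\}$, $p_\zeta=0$, and
\[
\sigma_\zeta=\kappa\mu\iota\sin(\zeta+\vartheta),\qquad
\gamma_\zeta=\kappa\mu\iota\cos(\zeta+\vartheta),\qquad
\vartheta=\frac{2\log(1+g)}{\kappa^2\mu^2}.
\]

In each case $\sigma_\zeta$ and $\gamma_\zeta$ have mean zero and vanish at $t=0$, and
\[
|p_\zeta|\le\kappa r_e,\qquad|\sigma_\zeta|\le2\kappa r_S,\qquad|\gamma_\zeta|\le\kappa r_G,\qquad
|\sigma_\zeta'|+|\gamma_\zeta'|\le C\kappa\lambda\quad\text{a.e.}
\]
For small $\kappa$, all the curves are therefore survival functions with hazards in $[\lambda/2,2\lambda]$, and Assumptions~\ref{as:pos} and~\ref{as:acc} hold. If $\|f'\|_\infty\le\kappa^2v$, then $\lambda\le1/2$ and Assumption~\ref{as:lip} holds too.

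We next average the law of $(W,U,\Delta)$ over $\zeta$. The averaged propensity is $1/2$. In Case A, the censoring curve remains $F$, and the survival curves in arms $1$ and $0$ become $F\,\E\{(1\pm p_\zeta)(1+\sigma_\zeta)\}=F\pm f/2$.

In Cases B and C, arm $0$ has survival and censoring curves $F$. The law in arm $1$ is determined by the survival function of $U$ and the subdensity of observed events. These are
\[
\E(S^1G^1)=F^2(1+\E\sigma_\zeta\gamma_\zeta),\qquad
-\E(G^1\partial_tS^1)=-FF'(1+\E\sigma_\zeta\gamma_\zeta)-F^2\,\E\gamma_\zeta\sigma_\zeta' .
\]
Recall that $\iota=1$ on the support of $g$. In Case B, $\E\sigma_\zeta\gamma_\zeta=g$ and $\E\gamma_\zeta\sigma_\zeta'=g'$. The two displayed functions are then those generated by independent times with survival curve $F(1+g)=F+f$ and censoring curve $F$. In Case C, $\E\sigma_\zeta\gamma_\zeta=0$ and $\E\gamma_\zeta\sigma_\zeta'=g'/(1+g)$. They are then generated by the survival curve $F+f$ and the censoring curve $F/(1+g)$.

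By the bounds on $g$ and $g'$, these averaged curves also have hazards in $[\lambda/2,2\lambda]$ and satisfy the same assumptions. In all cases, the averaged law with an independent uniform $X$ is thus the observed law of a member $\bar P$ of the model, and the CATE of $\bar P$ is $f$.

Now divide $[0,1]^d$ into $n^2$ cells of equal volume and give each cell an independent label. Every labeling defines a member of the model with CATE zero and with the same $\hat\eta$. With probability at least $1/2$, no two observations share a cell. On that event, the mixture of the $n$-fold laws coincides with $\bar P^n$. The losses of any estimate against $0$ and against $f$ sum to at least $|f|_m^2/2$. So the risk under the mixture and the risk under $\bar P$ sum to at least $|f|_m^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: test functions in time.} Let $\chi_{1,1}(t)=(t-1/2)_+^{q_t+3}$. The quantity $|\chi_{1,1}|_m$ is positive for every admissible $J$ and has a positive limit as $J\to\infty$. Hence $|\chi_{1,1}|_m\gtrsim1$.

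For $m\ge1$, take a Daubechies wavelet on $\R$ of class $C^{q_t+2}$, with at least $m$ vanishing moments and support in $[0,\Lambda]$, where $\Lambda$ is an integer. Its $m$-fold primitive $\chi$ is also supported in $[0,\Lambda]$. For dyadic $K\ge4\Lambda$, put
\[
\chi_{K,k}(t)=\chi\{Kt-K/2-(k-1)\Lambda\},\qquad1\le k\le\lfloor K/(2\Lambda)\rfloor .
\]
At each level these functions have nonoverlapping supports in $[1/2,1]$. Let $\cK'=\{K\in\cK:4\Lambda\le K\le\kappa_0J\}$, and let $g=\sum_{K\in\cK'}\sum_ky_{K,k}\chi_{K,k}$. Orthogonality gives $\|g^{(m)}\|_{L_2}^2=\sum K^{2m-1}y_{K,k}^2$. The inverse inequality for multiresolution spaces \citep{cohen} gives $\|g^{(m+1)}\|_{L_2}\le C\kappa_0J\|g^{(m)}\|_{L_2}$. Since $\nabla^mg(t_j)$ equals $g^{(m)}$ at some point of $[t_j,t_{j+m}]$,
\[
\|g^{(m)}\|_{L_2}^2\le C|g|_m^2+CJ^{-2}\|g^{(m+1)}\|_{L_2}^2 .
\]
For a small constant $\kappa_0$, we conclude that
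\begin{equation}\label{eq:riesz}
\Big|\sum_{K,k}y_{K,k}\chi_{K,k}\Big|_m^2\gtrsim\sum_{K,k}K^{2m-1}y_{K,k}^2 .
\end{equation}
This holds for sums over $\cK'$ and, by the first paragraph, for the single level $K=1$.

For $m=0$, level $1$ dominates both \eqref{eq:Phi} and \eqref{eq:Omega}, because $N_K/K\le N_1K^{-2\beta_x/(2\beta_x+d)}$ and $\epsilon_K\le\epsilon$. For $m\ge1$ we have $q_t\ge1$, and hence
\begin{equation}\label{eq:geom}
N_{2K}\le2^{-d/(2\beta_x+d)}N_K .
\end{equation}
Only boundedly many levels lie outside $\cK'\cup\{1\}$. Each of them is at most a constant multiple of a smaller level in that set. The terms of \eqref{eq:Phi} and \eqref{eq:Omega} change by a bounded factor when $K$ doubles. It therefore suffices to treat level $1$ and, when $m\ge1$, the levels in $\cK'$.

\emph{Step 2: the sampling term.} Take
\begin{equation}\label{eq:trial}
e_0^w=\hat e^w=\tfrac12,\qquad G_0^w=\hat G^w=1,\qquad S_0^0=\hat S^w=1-t/2,\qquad S_0^1=1-t/2+\tau .
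\end{equation}
This is a member of $\cP_{\Lip}$ whenever $\tau\in\mathcal H^{\beta_x,\beta_t}(M)$, $\tau(\cdot;0)=0$, $|\tau|\le r_S$ and $|\partial_t\tau|\le1/4$.

Fix a nonzero smooth function with compact support in $(0,1)^d$, and let $\varrho_Q$ be its copy, of the same height, rescaled to a cube $Q$. Let $\mathcal L$ be either $\{1\}$ or $\{K\in\cK':N_K\ge1\}$. For signs $\omega$, set
\[
\tau_\omega(x;t)=\kappa_1\sum_{K\in\mathcal L}a_K\sum_{k,Q}\omega_{K,k,Q}\,\chi_{K,k}(t)\varrho_Q(x),
\]
where at level $K$ the cubes $Q$ partition $[0,1]^d$ and have side $h_K=1/\lceil N_K^{1/d}\rceil$.

By \eqref{eq:aK}, the derivatives of the level-$K$ block of orders up to $q_x$ in $x$ and $q_t$ in $t$ are bounded by $C\kappa_1(h_K^{\alpha_x}\wedge K^{-\alpha_t})$, which is summable in $K$. One more derivative costs a factor $h_K^{-1}$ in $x$ or $K$ in $t$. Over a distance $y$, the increments of these derivatives of $\tau_\omega$ in $x$ and in $t$ are therefore at most
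\[
C\kappa_1\sum_Kh_K^{\alpha_x}(1\wedge y/h_K)\lesssim\kappa_1y^{\alpha_x}
\qquad\text{and}\qquad
C\kappa_1\sum_KK^{-\alpha_t}(1\wedge Ky)\lesssim\kappa_1y^{\alpha_t}.
\]
For a single level these inequalities are immediate. For several levels they follow from \eqref{eq:geom} and $\alpha_x,\alpha_t<1$. The same derivative bounds give $|\partial_t\tau_\omega|\lesssim\kappa_1$. Also $a_K\le a_1K^{-1/2}$ on $\mathcal L$, so $|\tau_\omega|\lesssim\kappa_1a_1=\kappa_1\phi_n^{1/2}\le\kappa_1r_S$. For small $\kappa_1$, every $\tau_\omega$ thus defines a member of $\cP_{\Lip}$.

In the treated arm, both the density of $T$ on $[0,1]$ and its mass at time $2$ are at least $1/4$. Flipping one sign at level $K$ therefore changes the law of the sample by Kullback--Leibler divergence at most $Cn\kappa_1^2a_K^2Kh_K^d\le C\kappa_1^2$. By \eqref{eq:riesz},
\[
\int|\tau_\omega-\tau_{\omega'}|_m^2\,dx\gtrsim\sum_{K,k,Q}K^{2m-1}a_K^2h_K^d\,\I(\omega_{K,k,Q}\ne\omega'_{K,k,Q}).
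\]
We now apply Assouad's argument \citep[Section 2.7.2]{tsybakov}. Replacing an estimate by the nearest $\tau_{\omega}$ increases its loss by a factor of at most $4$. Under the uniform prior on $\omega$, each sign is misidentified with probability bounded away from zero. Level $K$ carries of order $Kh_K^{-d}$ signs, so the maximal risk is at least a constant times
\[
\sum_{K\in\mathcal L}K^{2m}a_K^2=\frac1n\sum_{K\in\mathcal L}K^{2m-1}N_K .
\]
Together with Step 1, this proves the lower bound $\Phi_m$ in both models.

\emph{Step 3: the nuisance terms.} Fix a pair $(\epsilon,v)$ with $v>0$ and a small constant $\kappa_2$. Lemma~\ref{lem:hide} with $f=\kappa_2\epsilon\chi_{1,1}$ gives the level-$1$ term $\epsilon^2$ in both models.

For $K\in\cK'$, let $f=\kappa_2\epsilon_K\sum_{k\le k_0}\chi_{K,k}$, where $k_0=\lfloor K/(2\Lambda)\rfloor\wedge\lfloor v/\epsilon_K\rfloor$. Since $\epsilon_K\le v$, we have $k_0\asymp K\wedge v/\epsilon_K$. The function $f$ lies in the H\"older class because $\epsilon_K\le K^{-\beta_t}$. It also satisfies $\|f\|_\infty\lesssim\kappa_2\epsilon$ and $\int|f'|\lesssim\kappa_2v$. Lemma~\ref{lem:hide} and \eqref{eq:riesz} give
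\[
\sup_{\cP}R_m\gtrsim K^{2m-1}\epsilon_K^2k_0\asymp K^{2m}\epsilon_K(\epsilon_K\wedge v/K).
\]
For $\cP_{\Lip}$, take $f=\kappa_2(\epsilon_K\wedge v/K)\sum_k\chi_{K,k}$, with the sum over all $k$. Then $\|f'\|_\infty\lesssim\kappa_2v$, and the same argument gives $K^{2m}(\epsilon_K\wedge v/K)^2$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:level} and~\ref{cor:slope}]
By Step 1 above, $\Phi_0\asymp N_1/n=\phi_n$ and $\Omega_0=\Omega_0^{\Lip}=(rr_S)^2\vee\mu^2$. Since $r_Gr_S\le\mu$, Corollary~\ref{cor:level} follows for equally spaced grids. On an arbitrary grid, smooth each $\hat\varphi_i(t_j)$ with $N=N_1$. Lemma~\ref{lem:smooth} and Theorem~\ref{thm:bias} then bound the risk at each time by $C\{\phi_n+(rr_S)^2+\mu^2\}$.

Let $m\ge1$ and $J\ge n$. The sum \eqref{eq:Phi} runs over all dyadic $K\le n^{1/(2\beta_t-1)}$. The first expression in \eqref{eq:NK} is the smaller one for $K\le n^{\alpha_x/\Upsilon}$, where $\Upsilon=\alpha_x(2q_t-1)+\alpha_t(2\beta_x+d)$. At the crossing, both expressions equal $n^{d\alpha_t/\Upsilon}$. Before and after the crossing, $K^{2m-1}N_K$ is proportional to a power of $K$, with respective exponents
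\[
\frac{2\{(2m-1)\beta_x-(q_t-m)d\}}{2\beta_x+d}\ >\ \frac{2\{(2m-1)q_x-(\beta_t-m)d\}}{2q_x+d}.
\]
If both exponents are negative, the first term dominates the sum. If both are positive, the last term dominates. If their signs differ, the term at the crossing dominates. These three terms give the three values of $\varkappa$. If an exponent is zero, then of order $\log n$ terms are comparable to the one at the crossing.

For $m=1$, the terms in \eqref{eq:Omega} are $y(y\wedge v)$ and $(y\wedge v)^2$ with $y=K\epsilon_K$. We always have $y\le\epsilon^{1-1/\beta_t}$, and this order is attained if $J\ge\epsilon^{-1/\beta_t}$. Substituting the two pairs gives the stated formulas. Finally, \eqref{eq:Phi} and \eqref{eq:Omega} are nondecreasing in $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For bounded $J$, the lower bound follows from Step 2 of the proof of Theorem~\ref{thm:main}(b) with $\mathcal L=\{1\}$. We may thus assume that $J$ exceeds a large constant. Put
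\[
a=r_S\wedge(J^{2m-1}/n)^{\beta_x/(2\beta_x+d)},\qquad h=1/\lceil a^{-1/\beta_x}\rceil,\qquad g=\chi_{1,1},
\]
so that $J^{2m-1}/(nh^d)\ge a^2$. Use the model \eqref{eq:trial} with $\tau_u(x;t)=g(t)\sum_Qu_Q\varrho_Q(x)$, where the cubes have side $h$ and $|u_Q|\le\kappa_1a$. For small $\kappa_1$ these laws belong to $\cP_{\Lip}$. There is no censoring, so a separate fit at $t_j$ is a function of $\{X_i,W_i,Y_i(t_j)\}_i$. Give the $u_Q$ independent priors with density proportional to $\cos^2\{\pi u/(2\kappa_1a)\}$. This density has Fisher information of order $a^{-2}$.

Condition on the covariates, the treatments and any auxiliary randomness. Each fit then takes finitely many values. Fix $Q$, let $n_Q$ be the number of observations in it, and define
\[
F_j=\frac{\int\tilde\tau(x;t_j)\varrho_Q(x)\,dx}{\int\varrho_Q^2},\qquad
D_j=\nabla^mF_j-u_Q\nabla^mg(t_j),\qquad
k_j=\E\,\frac{\partial}{\partial u_Q}\E_uF_j .
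\]
Here $\E_u$ is the conditional expectation for fixed $u$, and $\E$ also integrates over the prior. Integration by parts against the prior and the Cauchy--Schwarz inequality, as in the proof of the van Trees inequality \citep{gill}, give
\begin{equation}\label{eq:sep1}
\E D_j^2\gtrsim a^2\{\nabla^mk_j-\nabla^mg(t_j)\}^2 .
\end{equation}

For a second bound, let $l=j+m$, $s_i=S_0^1(X_i;t_l)$ and $p_i=s_i/S_0^1(X_i;t_{l-1})$. Then $s_i\ge1/4$ and $1-p_i\ge\ell/4$. Put
\[
\Sigma=\sum_iW_i\,g(t_l)\varrho_Q(X_i)\,\frac{Y_i(t_l)-p_iY_i(t_{l-1})}{s_i(1-p_i)} .
\]
For a treated subject, the fraction has mean zero and equals $1/s_i$ when $Y_i(t_l)=1$. Its conditional mean given $Y_i(t_l)$ is therefore the Bernoulli score $\{Y_i(t_l)-s_i\}/\{s_i(1-s_i)\}$. As $F_l$ depends only on the $Y_i(t_l)$, this yields $\E_u(F_l\Sigma)=\partial\E_uF_l/\partial u_Q$. On the other hand, $\Sigma$ has mean zero given all the indicators at times up to $t_{l-1}$. It is thus orthogonal to constants and to $F_j,\dots,F_{l-1}$. Hence $\E(D_j\Sigma)=\ell^{-m}k_{j+m}$. The fraction has variance $1/\{s_i(1-p_i)\}\le16/\ell$, so $\E\Sigma^2\lesssim n_QJ$. If $n_Q\le2nh^d$, the Cauchy--Schwarz inequality now gives
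\begin{equation}\label{eq:sep2}
\E D_j^2\gtrsim\frac{J^{2m-1}}{nh^d}\,k_{j+m}^2\ge a^2k_{j+m}^2 .
\end{equation}

Let $\varpi\ge0$ be a fixed nonzero smooth function with compact support in $(1/2,1)$. For large $J$, summation by parts shows that
\[
1\lesssim\ell\sum_j\varpi(t_j)\nabla^mg(t_j)\lesssim\ell\sum_{j=1}^{J-m}\big\{|\nabla^mk_j-\nabla^mg(t_j)|+|k_{j+m}|\big\}.
\]
With \eqref{eq:sep1} and \eqref{eq:sep2}, this implies $(J-m)^{-1}\sum_j\E D_j^2\gtrsim a^2$ on the event $n_Q\le2nh^d$. That event has probability at least $1/2$. By Bessel's inequality, the loss is at least the sum over $Q$ of $(J-m)^{-1}\sum_jD_j^2$ weighted by $\int\varrho_Q^2\asymp h^d$. The Bayes risk is therefore at least a constant times $a^2$.

For the upper bound, $r_e=r_G=0$ makes $\hat\varphi$ conditionally unbiased. If $J^{2m-1}>n$, use the zero estimator. Otherwise smooth at every time point with the common value $N=(n/J^{2m-1})^{d/(2\beta_x+d)}$. The smoother commutes with $\nabla^m$. Bounded variation gives $|\hat\varphi_i|_m^2\lesssim J^{2m-1}$. Each $\nabla^m\tau_0(\cdot;t_j)$ is an average of functions $\partial_t^m\tau_0(\cdot;t)$, so it lies in a $\beta_x$-H\"older ball. Lemma~\ref{lem:smooth} then gives $R_m\lesssim N^{-2\beta_x/d}+J^{2m-1}N/n$, which has the stated order.
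\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
We start from \eqref{eq:start}. A level $K>K^*$ contributes $O(K^{2m-2\beta_t})$. Fix $K\le K^*$, and write $\|f\|^2=\int\|f\|_2^2\,dP_X$, $Z=A_K\hat\varphi$, $\theta=\theta_K$, $L=L_K$ and $B=\E(Z\mid X)-\theta$. Let $f^*$ be the coordinatewise truncation of $\theta+B$ to $[-L,L]$. For $f\in\cF_K$, put
\[
\mathcal D_f=\|Z-f(X)\|_2^2-\|Z-f^*(X)\|_2^2=\langle f-f^*,f+f^*-2Z\rangle .
\]
Since $f^*$ is a projection onto a convex set containing the values of $f$,
\begin{equation}\label{eq:excess}
P\mathcal D_f=\|f-f^*\|^2+2\E\langle f-f^*,f^*-\theta-B\rangle\ge\|f-f^*\|^2 .
\end{equation}

Let $y_k=2L+2|Z_k|$. Lemma~\ref{lem:frame}(ii) and $\beta_t>1$ give $\sum_ky_k\le C$. We also have $\E(y_k\mid X)\lesssim V_K$. This is clear for $V_K=1$. Under Assumption~\ref{as:lip}, $\hat\varphi$ is Lipschitz apart from one bounded jump at $U$, and $U$ has a bounded conditional density on $[0,1]$, so \eqref{eq:local} gives $\E(|Z_k|\mid X)\lesssim1/K$. From $|\mathcal D_f|\le\sum_ky_k|f_k-f_k^*|$ and the Cauchy--Schwarz inequality, we obtain
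\[
|\mathcal D_f|\lesssim L\lesssim V_K,\qquad
P\mathcal D_f^2\lesssim\E\sum_ky_k(f_k-f_k^*)^2\lesssim V_K\,P\mathcal D_f .
\]
Similarly, $|\mathcal D_f-\mathcal D_{f'}|\lesssim\|f-f'\|_\infty$. Let $\mathbb P_n$ be the empirical measure. By Bernstein's inequality, $(P-2\mathbb P_n)\mathcal D_f$ exceeds $u>0$ with probability at most $\exp\{-nu/(CV_K)\}$. A union bound over the cover and integration in $u$ give $\E\sup_f(P-2\mathbb P_n)\mathcal D_f\lesssim V_KH_K/n$. Consequently
\[
\E\|\hat\theta_K-f^*\|^2\le2\inf_{f\in\cF_K}P\mathcal D_f+2\delta_K^2+CV_KH_K/n .
\]

In each coordinate we have $|f^*_k-\theta_k-B_k|\le|B_k|$, $|f_k^*-\theta_k|\le|B_k|\wedge2L$, and
\[
|B_k|\,|f_k-f_k^*|\le(f_k-f_k^*)^2+|B_k|(|B_k|\wedge2L).
\]
Insert these bounds in \eqref{eq:excess}, and recall that $\|\hat\theta_K-\theta\|^2\lesssim KL^2$ always. This gives
\[
\E\|\hat\theta_K-\theta\|^2\lesssim\inf_{f\in\cF_K}\|f-\theta\|^2+\frac{V_KH_K}n+\delta_K^2
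+\min\Big\{KL^2,\ \E\sum_k|B_k|(|B_k|\wedge L)\Big\}.
\]
Up to a factor of $4$, the last term is subadditive in the two components of $B=A_Kb^{(1)}+A_Kb^{(2)}$. By Theorem~\ref{thm:bias} and Lemma~\ref{lem:frame}(ii), a component with pair $(\epsilon,v)$ contributes at most
\[
C\min\{KL^2,\ (K\epsilon\wedge v)\epsilon_K\}\lesssim K\epsilon_K(\epsilon_K\wedge v/K).
\]
Under Assumption~\ref{as:lip} it contributes at most $CK(\epsilon_K\wedge v/K)^2$. Multiplying by $K^{2m-1}$ and summing over the $O\{\log(2K^*)\}$ fitted levels proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
For $1\le N\le n$, let $\mathcal N(N)$ be the class of scalar ReLU networks with depth $O(\log n)$, width $O(N)$, and $O(N\log n)$ nonzero parameters bounded by $1$, with large enough constants. We use two results of \citet{sh}. By his Theorem 5 and the proof of his Theorem 1, $\mathcal N(N)$ approximates a $\gamma$-H\"older ball with uniform error $O(N^{-\gamma/d})$, and a compositional class of index $s$ with uniform error $O(N^{-s})$. By his Lemma 5, its log covering number in supremum norm, at a radius of order $n^{-2}$, is $O(N\log^3n)$. Truncation to $[-L_K,L_K]$ is a ReLU operation, and it increases neither covering numbers nor the distance to $\theta_K$.

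(a) Let $K^*\le n$ be the last level with $N_K\ge1$. Let $\cF_K$ consist of $d_K$ parallel truncated networks from $\mathcal N(N_K)$. Step 2 of the proof of Theorem~\ref{thm:main}(a) gives two smoothness bounds for the coordinates of $\theta_K$. After rescaling the output layer, and using the zero network for the second bound when $q_x=0$, each coordinate is approximated within $Ca_K$. Also $H_K\lesssim KN_K\log^3n$. The braces in Theorem~\ref{thm:net} are thus $O(n^{-1}N_K\log^3n)$, and \eqref{eq:tail} controls the remaining levels.

(b) Interpolate $\tau_0$ in time by piecewise polynomials on equally spaced nodes $u_l$, whose number is of order $K^*$. This gives a function $\sum_l\tau_0(x;u_l)p_l(t)$ with $\sum_l|p_l(t)|\le C$ and uniform error $O\{(K^*)^{-\beta_t}\}$. Put $N=(K^*)^{\beta_t/s}$, and let $\cF_K$ consist of the truncations of $\sum_lf_l(x)A_Kp_l$ with $f_l\in\mathcal N(N)$. By Lemma~\ref{lem:frame}(ii), every coordinate of $\theta_K$ is approximated within $C(K^*)^{-\beta_t}$. Also $H_K\lesssim K^*N\log^3n$. Apart from the nuisance term, Theorem~\ref{thm:net} with $m=1$ gives a bound of order
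\[
(K^*)^{2-2\beta_t}+\frac{(K^*)^{1+\beta_t/s}\log^3n}{n}\sum_{K\le K^*}KV_K .
\]
The last sum is $O(K^*)$ in general and $O\{\log(2K^*)\}$ under Assumption~\ref{as:lip}. Take $K^*=n^{1/(2\beta_t+\beta_t/s)}$ in the first case and $K^*=n^{1/(2\beta_t+\beta_t/s-1)}$ in the second. In both cases $K^*,N\le n$, and the stated bounds follow.

For optimality, let $K$ be a dyadic level of the order of the second $K^*$. It belongs to $\cK'$ when $n$ is large and $J\ge n$. Repeat Step 2 of the proof of Theorem~\ref{thm:main}(b) at this single level, with amplitude $K^{-\beta_t}$ and cubes of side $h\asymp K^{-\beta_t/\beta_x}$. The resulting functions are $\beta_x$-H\"older in $x$ and $\beta_t$-H\"older in $t$, and $K^{-\beta_t}\lesssim\phi_n^{1/2}\le r_S$. Neighboring hypotheses have divergence at most $C\kappa_1^2nK^{1-2\beta_t}h^d\lesssim\kappa_1^2$. The lower bound obtained is of order $K^{2-2\beta_t}$, as claimed.
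\end{proof}

\end{document}
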